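# Attaining the Minimax Constant with an Asymptotically Optimal, Sub-UCB Algorithm for Bandits with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed stochastic bandits with rewards in $[0,1]$. Qin, Jun and Zhang showed that Kullback-Leibler Maillard Sampling (KL-MS) is sub-UCB, is asymptotically optimal for Bernoulli rewards, and has regret $O(\sqrt{\mu^*(1-\mu^*)KT\ln K}+K\ln T)$, where $\mu^*$ is the best mean and $T$ is the horizon. Other asymptotically optimal algorithms reach the minimax rate, but their guarantees lose a constant factor. We show that this loss is unnecessary. For every small $\varepsilon>0$, every $K$, and every known horizon $T\ge\varepsilon^{-8}K$, we give an algorithm whose worst-case regret is at most $1+O(\varepsilon)$ times the *exact* minimax regret. Its coefficient of $\sqrt{\mu^*(1-\mu^*)KT}$ is within $O(\varepsilon)$ of the best that any algorithm can have. It is also sub-UCB, is asymptotically optimal for *all* reward distributions on $[0,1]$, and has closed-form action probabilities.

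## 1 Introduction

In a stochastic bandit problem, each arm $a\in[K]$ has an unknown reward distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$. At time $t$ the learner draws an arm $I_t\sim p_t$ and observes $y_t\sim\nu_{I_t}$. Its regret is $\mathrm{Reg}(T)=T\mu^*-\mathbb E\sum_{t\le T}y_t$, where $\mu^*=\max_a\mu_a$. We write $\dot\mu=\mu(1-\mu)$.

Three criteria are commonly used to judge an algorithm: its worst-case regret, its coefficient of $\ln T$ on a fixed instance, and whether it is sub-UCB, that is, whether it matches the finite-time guarantee of UCB. The main theorem of Qin, Jun and Zhang [1] addresses all three for KL-MS. It gives the sub-UCB property, the optimal coefficient of $\ln T$ for Bernoulli rewards, and the bound $O(\sqrt{\dot\mu^*KT\ln K}+K\ln T)$.

In this line of work, the coefficient of $\ln T$ is required to be exact, while the worst-case regret is matched only up to a constant factor or more. The two goals are in tension. A minimax policy has no reason to do better on easy instances than on hard ones, and exploration added to recognize easy instances may cost a constant multiple of $\sqrt{KT}$. Can one algorithm have both leading constants right and still be sub-UCB?

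**Our contributions.** We answer this question positively with a reduction called Screen-and-Simulate (SaS). It takes any base policy and preserves its worst-case regret up to an arbitrarily small loss (Theorem 1). With a minimax base policy, SaS has:

- worst-case regret at most $(1+O(\varepsilon))R^\star$, where $R^\star$ is the minimax regret, uniformly in $K$. The coefficient of $\sqrt{\dot\mu^*KT}$ is also optimal up to $O(\varepsilon)$ (Theorem 3);
- a variance-adaptive sub-UCB guarantee, for any number of optimal arms (Theorem 2);
- the optimal coefficient of $\ln T$ for every instance on $[0,1]$, where [1] covers Bernoulli instances (Theorem 4).

To our knowledge, no earlier algorithm has been shown to combine the first property with either of the other two. Minimax policies are expensive to compute, so we also give a simple index rule as a base policy. It yields the explicit coefficient $\sqrt2+O(\varepsilon)$, which for small $\varepsilon$ and large $K$ is within a factor $1.6$ of optimal.

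| Algorithm | Worst-case regret | Asymptotically optimal for | Sub-UCB | Uses $T$ |
|---|---|---|---|---|
| KL-MS [1] | $O(\sqrt{\dot\mu^*KT\ln K}+K\ln T)$ | Bernoulli | yes | no |
| ADA-UCB [7] | $O(\sqrt{KT})$ | Gaussian | yes | yes |
| KL-UCB-switch [9] | $23\sqrt{KT}+K$ | all of $[0,1]$ | – | yes |
| Zhang [12] | $O(\sqrt{(1-\mu^*)KT}+K)$ | – | unique best arm | no |
| Mirror descent [13] | $\sqrt{2KT}+O(K)$ | – | – | yes |
| SaS, index base | $(\sqrt2+O(\varepsilon))\sqrt{\dot\mu^*KT}+O_\varepsilon(K\ln T)$ | all of $[0,1]$ | yes | yes |
| SaS, minimax base | the line above, and $(1+O(\varepsilon))R^\star$ | all of $[0,1]$ | yes | yes |

*Table 1: Comparison of guarantees. A dash means that the property is not established.*

Unlike KL-MS, SaS needs the horizon, and its gap-dependent bound has the sharp constant only in the limit $T\to\infty$. We have not optimized the powers of $\varepsilon$ and make no claim about practical performance.

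## 2 Preliminaries

Assume $K\ge2$ and $\mu_1=\mu^*$, and let $\Delta_a=\mu_1-\mu_a$. We write $\mathsf{kl}$ for the binary KL divergence, and $\wedge,\vee$ for minimum and maximum. The letter $C$ and the symbol $\lesssim$ hide numerical constants only. In particular, they do not depend on $\varepsilon$.

We often measure means on the variance-stabilizing scale
$$\phi(p)=\arcsin\sqrt p,\qquad \phi_a=\phi(\mu_a),\qquad D_a=\phi_1-\phi_a\in[0,\pi/2].$$

**Asymptotic optimality.** Let $\mathrm{KL}_{\inf}(\nu,\mu)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean above $\mu$. Every consistent algorithm satisfies $\liminf \mathrm{Reg}(T)/\ln T\ge\sum_{a:\Delta_a>0}\Delta_a/\mathrm{KL}_{\inf}(\nu_a,\mu_1)$ [3, 4]. We call an algorithm asymptotically optimal if it matches this bound. Note that $\mathrm{KL}_{\inf}(\nu_a,\mu_1)\ge\mathsf{kl}(\mu_a,\mu_1)$.

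**Exact and local minimax regret.** Let $R^\star=\inf_{\mathsf A}\sup_\nu\mathrm{Reg}_{\mathsf A,\nu}(T)$, where $\mathsf A$ ranges over policies and $\nu$ over $K$-armed instances on $[0,1]$. For $T\ge K$, one has $R^\star\ge\sqrt{KT}/20$ [5]. Let $\mathcal E(\theta,r)$ be the set of instances whose best mean satisfies $|\phi(\mu^*)-\theta|\le r$, and define
$$R^\star(\theta,r)=\inf_{\mathsf A}\sup_{\nu\in\mathcal E(\theta,r)}\mathrm{Reg}_{\mathsf A,\nu}(T)\le R^\star .$$
This is the minimax regret of a learner who is told the approximate value of $\mu^*$.

**Sub-UCB.** An algorithm is sub-UCB [7] if its regret is at most a fixed multiple of $\sum_{a:\Delta_a>0}\ln T/\Delta_a$, for all $K$, all $T\ge2$ and all instances.

## 3 Related Work

**Simultaneous guarantees.** MOSS [6] attains the rate $\sqrt{KT}$. This rate is combined with asymptotic optimality by kl-UCB++ [8] for exponential families and by KL-UCB-switch [9] for all distributions on $[0,1]$. ADA-UCB [7] has both properties for Gaussian rewards and is also sub-UCB. Among randomized rules, the guarantees of KL-MS have been extended to exponential families [2], and MED is asymptotically optimal on $[0,1]$ [11]. None of these results reaches the leading constant of $R^\star$.

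**Regret that depends on the best mean.** The bounds in [1, 2] scale with $\sqrt{\dot\mu^*}$ and carry a factor $\sqrt{\ln K}$. Zhang [12] recently obtained $O(\sqrt{(1-\mu^*)KT}+K)$ as a special case of an adversarial bound, together with logarithmic regret when the best arm is unique.

**The minimax constant.** Exact minimax policies and their risk have been studied for two arms [14, 15] and through diffusion limits [16]. For general $K$, the smallest published explicit constant we know of is that of [13]. Our reduction does not require the value of $R^\star$.

**Reductions and borrowed tools.** Dann, Wei and Zimmert [17] turn suitable worst-case algorithms into algorithms with logarithmic regret, losing constant factors. Several of our components also have precedents:

- Switching to a worst-case policy when a budget runs out is used in [18] for full information.
- Confidence widths involving $\ln(H/n)$ come from [19, 6].
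- Combining such a width with a $\mathrm{KL}_{\inf}$ index follows [9]. Our version of that index uses the dual formula of [10] and martingales, as in [20].
- Our resampling step is Efron's bootstrap [21].
- Subsampling arms when many are optimal appears in [22].
- Indices with a bonus of order $1/n$ go back to Bather [23] and have recently been analyzed as regularized greedy rules [24].
- Our lower bound uses the method of [25].

## 4 Main Result

**The Screen-and-Simulate algorithm.** Fix $\varepsilon\in(0,\frac14]$ and assume throughout that $T\ge\varepsilon^{-8}K$. Set
$$n_1=\Big\lceil\frac{\varepsilon^6T}K\Big\rceil,\quad n_2=\Big\lceil\frac{\varepsilon^2T}K\Big\rceil,\quad n_3=\Big\lceil\frac{T\ln(eK)}{\varepsilon^2K}\Big\rceil,\quad \zeta=\frac1{\sqrt{n_1}},\quad r=\varepsilon^{-6}\sqrt{\frac{K\ln(eK)}T},$$
$$\beta=\varepsilon\sqrt{KT}+4K^{1/3}\sqrt{T\ln(e+K^2)},\qquad \gamma=\frac{\sqrt{\ln T}\wedge\varepsilon\sqrt{T/K}}{T}.$$
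Then $16\le n_1\le n_2/2$, $Kn_2\le T$, and $n_3-1\ge n_2\ln(eK)$. We call $K$ *large* if $K>\varepsilon^{-8}\vee\sqrt{\ln T}$, and *small* otherwise.

The algorithm has four stages, each using fresh rewards. Within a stage, $X_{a,1},X_{a,2},\dots$ are the rewards of arm $a$, $N_a$ is its number of pulls, and $\hat\phi_{a,n}=\phi(\frac1n\sum_{i\le n}X_{a,i})$. Define
$$w_H(n)=2\sqrt{\ln(e+H/n)/n},\qquad f(n)=n\,w_T(n),$$
with $f(n)=0$ for $n\le0$. The routine $\mathrm{UCB}(B)$ pulls each arm of $B$ once and afterwards pulls a maximizer of $\hat\phi_{a,N_a}+w_T(N_a)$ over $B$. With $k=\lceil\ln T\rceil$, define also
$$U_{a,n}=\sup\Big\{\ell\in[0,1):\ \max_{\lambda\in\{0,\frac1k,\dots,\frac{k-1}k\}}\ \prod_{i\le n}\Big(1-\lambda+\lambda\frac{1-X_{a,i}}{1-\ell}\Big)<kT\Big\},$$
$$u_{a,n}=\big(\hat\phi_{a,n}+w_{n_2}(n)\big)\wedge\phi(U_{a,n}),\qquad s_{a,n}=u_{a,n}+\zeta\,\mathbf 1\{n<n_1\}.$$

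> **Algorithm 1: Screen-and-Simulate (SaS)**
>
> **Input:** $K,T,\varepsilon$, and a $K$-armed base policy $\mathsf A_\theta$ for each $\theta\in\Theta=\{0,\frac r2,r,\dots\}\cap[0,\frac\pi2]$.
>
> **Stage 1 (only for large $K$).** Run $\mathrm{UCB}([K])$. If $\sum_af(N_a)\ge\beta$ after some pull, raise an *alarm* and go to Stage 2. If $T$ pulls pass without an alarm, stop.
>
> **Stage 2 (screen).** Pull each arm once. Then repeatedly pull an arm with the highest score $s_{a,N_a}$, until $\sum_aN_a=Kn_2$ or $\max_aN_a=n_3$. The *survivors* are $\mathcal A=\{a:N_a\ge n_1\}\neq\emptyset$. Let $L$ be the smallest of the winning scores, and round it down to $\theta\in\Theta$.
>
> **Stage 3 (simulate).** Fix a map $\sigma$ from $[K]$ onto $\mathcal A$, and give each survivor $n_3$ empty cells. Simulate $\mathsf A_\theta$ for $T$ steps. When it requests arm $i$, choose one of the cells of $\sigma(i)$ uniformly at random. If the cell is empty, pull $\sigma(i)$ and store the reward in it. Return the content of the cell. Let $Q_a$ count the requests directed to $a$, and let $P_a$ count its real pulls.
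>
> **Stage 4 (spend the saved rounds).** Let $T'=\sum_a(Q_a-P_a)$. Draw $J=a$ with probability $(Q_a-P_a)/T'$, or take any survivor if $T'=0$. Let $S$ consist of $\lceil K^{2/3}\rceil$ independent uniform draws from $[K]$ if $K$ is large, and let $S=\emptyset$ otherwise. Run $\mathrm{UCB}(\{J\}\cup S)$ for $T'$ pulls.
>
> **Execution.** At time $t=1,\dots,T$, let $A_t$ be the next pull that the stages call for. With probability $1-K\gamma$, perform it. Otherwise pull a uniformly random arm and leave the state of the stages unchanged.

Given the history, including the algorithm's past random choices, the action probabilities are
$$p_{t,a}=\gamma+(1-K\gamma)\mathbf 1\{a=A_t\}.$$

We consider two families of base policies.

- **Minimax base:** $\mathsf A_\theta$ has regret at most $R^\star(\theta,r)+1$ on $\mathcal E(\theta,r)$.
- **Index base:** $\mathsf A_\theta$ pulls each arm once and then maximizes $\hat\mu_a+\big(1+\sqrt{v_\theta T/(2K)}\big)/N_a$. Here $\hat\mu_a$ is the empirical mean and $v_\theta=\max\{\dot p:|\phi(p)-\theta|\le r\}$.

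### 4.1 Main Regret Theorem

Let $\rho$ be the worst-case regret of the base policies near the true best mean:
$$\rho=\max_{\theta\in\Theta:\,|\theta-\phi_1|\le r}\ \sup_{\nu'\in\mathcal E(\theta,r)}\mathrm{Reg}_{\mathsf A_\theta,\nu'}(T).$$
Define also
$$\Lambda=\ln T+\varepsilon^{-15}\ln(eK),\qquad \Gamma=\varepsilon\sqrt{\dot\mu_1KT}+\big(K\Lambda\wedge\varepsilon\sqrt{KT}\big),\qquad V=\sum_{a:\Delta_a>0}\frac{\dot\mu_1+\Delta_a}{\Delta_a}.$$

**Theorem 1.** *For any base policies and any instance on $[0,1]$, SaS satisfies*
$$\mathrm{Reg}(T)\le(1+3\varepsilon)\rho+C\,\Gamma, \tag{1}$$
$$\mathrm{Reg}(T)\le C\Big(1+\frac{\rho}{\sqrt{\dot\mu_1KT}+K\Lambda}\Big)\Lambda V. \tag{2}$$

Inequality (1) preserves the leading constant of the base policies. Inequality (2) adds a logarithmic guarantee that they need not have. The first consequence is the following.

**Theorem 2 (Sub-UCB).** *With either the minimax or the index base,*
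$$\mathrm{Reg}(T)\lesssim\sum_{a:\Delta_a>0}\frac{\dot\mu_1+\Delta_a}{\Delta_a}\big(\ln T+\varepsilon^{-15}\ln(eK)\big).$$

For horizons $2\le T<\varepsilon^{-8}K$ we simply run $\mathrm{UCB}([K])$, which obeys the same bound by Lemmas 9(b) and 11(a). Thus SaS is sub-UCB for each fixed $\varepsilon$, and $\varepsilon$ affects only a term that does not grow with $T$.

**Theorem 3 (Sharp adaptive worst-case regret).** *With the minimax base:*

1. $\sup_\nu\mathrm{Reg}(T)\le(1+C\varepsilon)R^\star$.
2. *On every instance,* $\mathrm{Reg}(T)\le(1+3\varepsilon)R^\star(\phi_1,2r)+C\Gamma$. *If $\dot\mu_1T\ge K\Lambda^2/\varepsilon^2$, this is at most* $(1+C\varepsilon)R^\star(\phi_1,2r)$.
3. *Suppose that some policy has regret at most $c\sqrt{\dot\mu^*KT}+c'$ on all instances, where $c,c'\ge0$. Then*
$$\mathrm{Reg}(T)\le\big((1+3\varepsilon)c+C\varepsilon\big)\sqrt{\dot\mu_1KT}+2c'+C(1+c)K\Lambda.$$

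*With either base,*
$$\mathrm{Reg}(T)\le\Big((\sqrt2+C\varepsilon)\sqrt{\dot\mu_1KT}+CK\Lambda\Big)\wedge\Big(\tfrac1{\sqrt2}+C\varepsilon\Big)\sqrt{KT}. \tag{3}$$

The coefficient $O(\sqrt{\ln K})$ of KL-MS is therefore replaced by the best possible coefficient, up to $O(\varepsilon)$. Lemma 13 shows that this coefficient is at least $0.9-o(1)$ as $K\to\infty$.

**Theorem 4 (Asymptotic optimality).** *Fix an instance on $[0,1]$. For any base policies and any choice $\varepsilon=\varepsilon_T\in[T^{-1/9},\frac14]$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{KL}_{\inf}(\nu_a,\mu_1)}.$$

**Remark 1.** If $\ln K=o(\ln T)$, take $\varepsilon=(\ln(eK)/\ln T)^{1/15}$, so that $\Lambda=2\ln T$. Then SaS has worst-case regret $(1+o(1))R^\star$, is asymptotically optimal, and satisfies the sub-UCB bound with a numerical constant.

**Remark 2.** The logged data support offline evaluation. For a fixed distribution $q$ on the arms, each term $q_{I_t}y_t/p_{t,I_t}$ has conditional mean $\sum_aq_a\mu_a$ and conditional second moment at most $1/\gamma$. The average of these terms is therefore unbiased, with mean squared error at most $1/(\gamma T)$.

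## 5 Proof Sketch of Theorem 1

Gaps are nonnegative, so we may charge every stage as if it ran to completion. Stages 2–4 are independent of Stage 1, and we define them whether or not an alarm occurs. Let $R_j$ be the expected sum of the gaps of the arms pulled in Stage $j$. Let $\omega$ be the probability of an alarm. For small $K$, put $\omega=1$ and $R_1=0$. Then
$$\mathrm{Reg}(T)\le\gamma T\sum_a\Delta_a+R_1+\omega\,(R_2+R_3+R_4). \tag{4}$$

The difficulty is that a base policy may pull a clearly suboptimal arm a linear number of times, while overruling it would void its guarantee. Stage 3 avoids both problems. Conditionally on the contents of all cells, the base policy faces an ordinary i.i.d. bandit whose arms are empirical distributions. Its worst-case guarantee applies exactly, yet no real arm is pulled more than $n_3$ times. The other stages make this cap sufficient.

- **Stage 2** costs $O(\varepsilon\sqrt{KT})$. A suboptimal arm survives it with probability $O_\varepsilon(K/(TD_a^2))$. Multiplying by $n_3$ gives $O_\varepsilon(\ln K/D_a^2)$ pulls, as the sub-UCB criterion requires. The bonus $\zeta$ makes the expected loss from discarding the best arm only $O(\varepsilon\sqrt{KT})$.
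- **Stage 4** competes with $J$. Playing $J$ costs, in expectation, exactly what the requests answered from memory would have cost. If many arms are optimal, $S$ is very likely to contain one, and this stage has logarithmic regret.
- **Stage 1** handles instances with few optimal arms. There, an alarm has probability at most the sub-UCB bound divided by the worst-case rate.

The full proof is in Appendices C–E.

## 6 Conclusion

For bounded rewards and a known horizon, asymptotic optimality and the sub-UCB property cost an arbitrarily small fraction of the minimax regret. The same holds locally at each value of the best mean.

Two questions remain open. When $K$ is polynomial in $T$, our sub-UCB constant grows as $\varepsilon\to0$, and we do not know whether it must. We also do not know whether a single sampling rule as simple as KL-MS can have these guarantees.

## A Proof of Worst-case Regret Bounds (Theorem 3) and Sub-UCB Property (Theorem 2)

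We use the elementary bounds $r\sqrt{KT}\le K\Lambda$ and $K\le\Gamma\le\frac32\varepsilon\sqrt{KT}$.

If $|\theta-\phi_1|\le r$, Lemma 9(a) gives $\sqrt{v_\theta}\le\frac12\wedge(\sqrt{\dot\mu_1}+2r)$. By Lemma 12, the index base satisfies
$$\rho\le\sqrt{2KT}\,\big(\tfrac12\wedge(\sqrt{\dot\mu_1}+2r)\big)+2K.$$
The minimax base therefore satisfies the same bound plus $1$. Inserting this in (1) gives (3). It also shows $\rho\lesssim\sqrt{\dot\mu_1KT}+K\Lambda$, so (2) gives Theorem 2.

Now take the minimax base. If $|\theta-\phi_1|\le r$, then $\mathcal E(\theta,r)\subseteq\mathcal E(\phi_1,2r)$. Hence $\rho\le R^\star(\phi_1,2r)+1$, and (1) gives the first claim of item 2. If $\dot\mu_1T\ge K\Lambda^2/\varepsilon^2$, then $K\Lambda\le\varepsilon\sqrt{\dot\mu_1KT}$. In that case $\Gamma\le2\varepsilon\sqrt{\dot\mu_1KT}$, while Lemma 13 gives $\sqrt{\dot\mu_1KT}\lesssim R^\star(\phi_1,2r)$. This proves the second claim.

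Item 1 follows from item 2, because $R^\star(\phi_1,2r)\le R^\star$ and $\Gamma\le30\varepsilon R^\star$. For item 3, Lemma 9(a) gives $R^\star(\phi_1,2r)\le c(\sqrt{\dot\mu_1}+2r)\sqrt{KT}+c'$, and we apply item 2. ∎

## B Proof of Asymptotic Optimality (Theorem 4)

We use the notation and equations (5)–(7) of Appendix D.2. Fix a suboptimal arm $a$. For large $T$, we have $T\ge\varepsilon^{-8}K$ and $K$ is small, so Stage 1 is skipped and $S=\emptyset$. Moreover $n_1\ge T^{1/3}/K$ and $n_2\ge T^{7/9}/K$. By (5), $\mathbb P(Y>y)=O(1/T)$ for every fixed $y>0$.

**Pulls outside Stage 2.** Uniform exploration pulls $a$ at most $\sqrt{\ln T}$ times in expectation. Stages 3 and 4 together pull it at most $T\mathbf 1\{a\in\mathcal A\}$ times. In (7) we have $\delta\to0$, so for large $T$,
$$\mathbb P(a\in\mathcal A)\le\mathbb P(Y>D_a/3)+2e^{-(n_1-1)D_a^2/9}=O(1/T).$$

**Pulls in Stage 2.** For $X\sim\nu_a$, let $g(\lambda,\ell)=\mathbb E\ln\big(1-\lambda+\lambda\frac{1-X}{1-\ell}\big)$. For $\mu_1\in(0,1)$, the dual formula [10, 9] states that
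$$\mathrm{KL}_{\inf}(\nu_a,\mu_1)=\max_{\lambda\in[0,1]}g(\lambda,\mu_1).$$
We have $g(\lambda,\mu_1)\ge\ln\lambda+g(1,\mu_1)$, and $g(\lambda,\cdot)$ is continuous for $\lambda<1$. Hence
$$\sup\{g(\lambda,\ell):0<\lambda<1,\ \mu_a<\ell<\mu_1\}\ge\mathrm{KL}_{\inf}(\nu_a,\mu_1).$$
This also holds for $\mu_1=1$, since then $g(\frac12,\ell)\to\infty$ as $\ell\to1$.

Fix such $\lambda,\ell$ with $g=g(\lambda,\ell)>0$, and fix $\eta>0$. Put $n_T=\lceil(1+\eta)\ln T/g\rceil$ and $\lambda_T=\lfloor k\lambda\rfloor/k$. Concavity and the law of large numbers give
$$\sum_{i\le n_T}\ln\Big(1-\lambda_T+\lambda_T\frac{1-X_{a,i}}{1-\ell}\Big)\ge\frac{\lambda_T}\lambda\sum_{i\le n_T}\ln\Big(1-\lambda+\lambda\frac{1-X_{a,i}}{1-\ell}\Big)=(1+\eta+o_P(1))\ln T.$$
The products defining $U_{a,n}$ are nondecreasing in $\ell$, so $\mathbb P(U_{a,n_T}>\ell)\to0$.

Let $y=(\phi_1-\phi(\ell))/4\le D_a/4$, and take $T$ so large that $\zeta<y$. On $\{Y\le y\}$, every winning score exceeds $\phi(\ell)+\zeta$. On this event, $N_a\le n_T$ unless $U_{a,n_T}>\ell$, and (6) holds in any case. Therefore
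$$\mathbb EN_a\le n_T+\mathbb E\big[(\kappa_a(D_a/2)+16/D_a^2)\mathbf 1\{U_{a,n_T}>\ell\}\big]+T\,\mathbb P(Y>y).$$
The middle term is $o(\ln T)$ by Cauchy–Schwarz and Lemma 10(c), and the last term is $O(1)$. Thus $\limsup\mathbb EN_a/\ln T\le(1+\eta)/g$. Let $\eta\to0$ and optimize over $\lambda,\ell$. ∎

## C Full Proof of Theorem 1

Call a stage *light* if it pulls each suboptimal arm $a$ at most $C\Lambda/D_a^2$ times in expectation. By Lemma 9(b), a light stage has $R_j\lesssim\Lambda V$. We combine (4) with Lemmas 5–8 of Appendix D.

**Proof of (1).** The first term of (4) is at most $K\gamma T\le\Gamma$. Lemmas 5 and 6 give $R_1+R_2\lesssim\Gamma$. By the choice of $J$,
$$R_3+\mathbb E[T'\Delta_J]=\mathbb E\sum_aP_a\Delta_a+\mathbb E\sum_a(Q_a-P_a)\Delta_a=\mathbb E\sum_aQ_a\Delta_a.$$
Lemmas 7 and 8 now yield
$$R_3+R_4\le\frac{1+\varepsilon}{1-\varepsilon}\rho+C\Gamma\le(1+3\varepsilon)\rho+C\Gamma.$$

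**Proof of (2).** Every summand of $V$ is at least $1$, so the first term of (4) is at most $\Lambda V$. Stages 1 and 2 are light by Lemmas 5 and 6. It remains to bound $\omega(R_3+R_4)$.

*Case 1: $K$ is small.* Stages 3 and 4 make $T$ pulls in total, all of survivors. By Lemma 6(c),
$$T\,\mathbb P(a\in\mathcal A)\lesssim\frac{\varepsilon^{-7}K}{D_a^2}\le\frac{\varepsilon^{-15}+\varepsilon^{-7}\sqrt{\ln T}}{D_a^2}\lesssim\frac\Lambda{D_a^2}.$$
So both stages are light.

*Case 2: $K$ is large and more than $K^{2/3}$ arms are optimal.* Both stages are light by Lemmas 7 and 8.

*Case 3: $K$ is large and at most $K^{2/3}$ arms are optimal.* Then $V\ge K/2$. Put $W=\sqrt{\dot\mu_1KT}+K\Lambda\ge\Gamma$. The proof of (1) gives $R_3+R_4\lesssim(1+\rho/W)W$. Lemmas 5 and 9(b) give
$$\omega W\lesssim\Lambda\sum_{a:\Delta_a>0}\frac{\sqrt{\dot\mu_1}}{D_a}+K\Lambda\lesssim\Lambda V.\qquad∎$$

## D Bounding the Regret of Each Stage

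### D.1 Stage 1

**Lemma 5.** *Let $K$ be large. Stage 1 is light and $R_1\lesssim\Gamma$. If at most $K^{2/3}$ arms are optimal, then*
$$\omega\lesssim\frac\Lambda{\sqrt{KT}}\sum_{a:\Delta_a>0}\frac1{D_a}.$$

*Proof.* Lemma 11(a) gives $\mathbb EN_a\lesssim\ln T/D_a^2$. There was no alarm before the last pull, so $\sum_af(N_a-1)<\beta$. Since $K>\varepsilon^{-8}$,
$$K^{1/3}\sqrt{\ln(e+K^2)}\lesssim K^{3/8}\le\varepsilon\sqrt K.$$
Lemma 11(b) therefore gives $\mathbb E\sum_aN_aD_a\lesssim\varepsilon\sqrt{KT}$, and Lemma 9(d) gives $R_1\lesssim\Gamma$.

For the last claim, write $h=\ln(e+K^2)$. By Lemma 11(c), the optimal arms contribute at most $2K^{1/3}\sqrt{Th}$ to $\sum_af(N_a)$. For the other arms, use
$$f(n)\le f(T/K^2)+2\sqrt{nh},\qquad Kf(T/K^2)=2\sqrt{Th}.$$
By the definition of $\beta$, an alarm implies $2\sqrt h\sum_{a:\Delta_a>0}\sqrt{N_a}\ge\varepsilon\sqrt{KT}$. Markov's and Jensen's inequalities give
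$$\omega\lesssim\frac{\sqrt{h\ln T}}{\varepsilon\sqrt{KT}}\sum_{a:\Delta_a>0}\frac1{D_a}.$$
Finally, $\sqrt{h\ln T}/\varepsilon\le\ln T+\varepsilon^{-2}h\lesssim\Lambda$. ∎

### D.2 Stage 2

With the variables of Lemma 10, write $\kappa_a=\kappa_a^{n_2}$ and define
$$Y=\sup_{n\ge1}(\phi_1-u_{1,n})_+,\qquad G=\min_{a\in\mathcal A}D_a,\qquad \bar D=\max_{a\in\mathcal A}D_a,$$
$$Z=\inf\Big\{z>0:\ \sum_a\kappa_a(z)<Kn_2/2\ \text{ and }\ \max_a\kappa_a(z)<n_3\Big\}.$$
Every winning score is at least $\phi_1-Y$. Also $Y\le\xi_1^{n_2}$ unless $U_{1,n}<\mu_1$ for some $n$, and $Y\le\pi/2$ always. Lemma 10(b, d) therefore gives
$$\mathbb P(Y>y)\lesssim(n_2y^2)^{-2}+1/T,\qquad \mathbb EY^2\lesssim1/n_2. \tag{5}$$

**Lemma 6.**

(a) *Stage 2 is light and $R_2\lesssim\Gamma$.*

(b) *We have $|L-\phi_1|\le Y+Z$ and $G\le Y+Z$. Moreover $\mathbb E(Y+Z)^2\lesssim\varepsilon^{-2}K/T$ and $\mathbb EG\lesssim\varepsilon\sqrt{K/T}$.*

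(c) *For every $a$, $D_a^2\,\mathbb P(a\in\mathcal A)\lesssim\varepsilon^{-7}K/T$. Moreover $\mathbb E\bar D^2\lesssim\varepsilon^{-7}K\ln(eK)/T$.*

*Proof.* (a) Suppose $Y\le D_a/4$ and the suboptimal arm $a$ is pulled when it has $n\ge\kappa_a(D_a/2)$ samples. Then
$$\phi_1-D_a/4\le s_{a,n}<\phi_1-D_a/2+\zeta\mathbf 1\{n<n_1\}.$$
This forces $n<n_1$ and $\zeta>D_a/4$, so $n+1\le n_1<16/D_a^2$. Hence
$$N_a\le\kappa_a(D_a/2)+16/D_a^2\qquad\text{on }\{Y\le D_a/4\}. \tag{6}$$
Since $N_a\le n_3$ always, (5) and Lemma 10(c) give $\mathbb EN_a\lesssim(\ln T+n_3/n_2)/D_a^2\lesssim\Lambda/D_a^2$.

The arms with $D_a\le4Y\vee n_2^{-1/2}$ receive at most $Kn_2$ pulls in total. Applying (6) to the others gives
$$\mathbb E\sum_aN_aD_a\lesssim Kn_2\big(\mathbb EY+n_2^{-1/2}\big)+\sum_{a:D_a>n_2^{-1/2}}\frac{\ln(e+n_2D_a^2)}{D_a}\lesssim K\sqrt{n_2}\lesssim\varepsilon\sqrt{KT}.$$
Now apply Lemma 9(d).

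(b) We first bound the tail of $Z$. Let $x=n_2z^2$ exceed a numerical constant large enough that $16\ln(e+x)/x\le1/8$. Put $m=\lceil n_2/8\rceil\le n_2/4$. By Lemma 10(c),
$$\mathbb E(\kappa_a(z)-m)_+\le\sum_{n\ge m}e^{-nz^2/4}\le(1+4/z^2)e^{-x/32}\le2n_2e^{-x/32}.$$
Markov's inequality gives $\mathbb P(\sum_a\kappa_a(z)\ge Kn_2/2)\le8e^{-x/32}$. Also
$$\mathbb P\big(\max_a\kappa_a(z)\ge n_3\big)\le Ke^{-(n_3-1)z^2/4}\le K(eK)^{-x/4}\le e^{-x/4}.$$
Hence $\mathbb EZ^2\lesssim1/n_2$. With (5), this gives $\mathbb E(Y+Z)^2\lesssim1/n_2\le\varepsilon^{-2}K/T$.

Next fix $z>Z$ and put $m_a=\kappa_a(z)\vee n_1$. Since $\kappa_a$ is nonincreasing in $z$, we have $\sum_am_a<Kn_2$ and $\max_am_a<n_3$. By the stopping rule, some arm $a$ ends with $N_a>m_a$. This arm survives, and it won a round when it had exactly $m_a$ samples. Thus
$$\phi_1-Y\le L\le s_{a,m_a}<\phi_a+z\le\phi_1+z.$$
If arm 1 does not survive, its score in that round was at least $\phi_1-Y+\zeta$, so $\zeta<Y+z$. Letting $z\downarrow Z$ gives
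$$|L-\phi_1|\le Y+Z,\qquad G\le(Y+Z)\mathbf 1\{Y+Z\ge\zeta\}.$$
Therefore $\mathbb EG\le\mathbb E(Y+Z)^2/\zeta\lesssim\sqrt{n_1}/n_2\lesssim\varepsilon\sqrt{K/T}$.

(c) A survivor won a round when it had $n_1-1$ samples. With $\delta=\zeta+w_{n_2}(n_1-1)$, this gives
$$a\in\mathcal A\ \Longrightarrow\ D_a\le Y+\delta+|\hat\phi_{a,n_1-1}-\phi_a|. \tag{7}$$
Here $\delta^2\lesssim\ln(1/\varepsilon)/n_1\le\varepsilon^{-7}K/T$. Square (7), and apply (5) and Lemma 10(a). ∎

### D.3 Stage 3

**Lemma 7.** *Stage 3 is light, and $\mathbb E\sum_aQ_a\Delta_a\le\rho/(1-\varepsilon)+C\Gamma$.*

*Proof.* By Lemma 6(c),
$$\mathbb EP_a\le n_3\,\mathbb P(a\in\mathcal A)\lesssim\varepsilon^{-9}\ln(eK)/D_a^2,$$
so the stage is light.

The law of the simulation is unchanged if all cells are filled in advance with independent rewards and revealed at their first visit. Do this for all $K$ arms. Let $\tilde\nu_a$ be the empirical distribution of the cells of arm $a$, and let $\tilde\mu_a$ be its mean. Put
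$$\tilde\mu^*=\max_{a\in\mathcal A}\tilde\mu_a,\qquad M=\max_{a\in[K]}|\phi(\tilde\mu_a)-\phi_a|,\qquad x=G+M.$$
Then $|\phi(\tilde\mu^*)-\phi_1|\le x$. Lemma 10(a) gives $\mathbb EM^2\lesssim\varepsilon^2K/T$. Together with Lemma 6(b),
$$T\,\mathbb Ex\lesssim\varepsilon\sqrt{KT},\qquad T\,\mathbb Ex^2/\varepsilon\lesssim\varepsilon^{-3}K\le K\Lambda\wedge\varepsilon\sqrt{KT}, \tag{8}$$
where the last step uses $T\ge\varepsilon^{-8}K$.

Let $\mathcal F$ be the $\sigma$-field generated by the entire reward sequences of Stage 2, its outputs, the map $\sigma$, and the contents of all cells. Define $F=\{Y+Z+M>r/4\}\in\mathcal F$.

*On $F^c$.* Given $\mathcal F$, the cell choices are independent and uniform. Hence $\mathsf A_\theta$ plays the i.i.d. instance $(\tilde\nu_{\sigma(i)})_{i\in[K]}$, whose best mean is $\tilde\mu^*$. On $F^c$, Lemma 6(b) gives $|\theta-\phi_1|\le3r/4$ and $x\le r/4$. The instance therefore lies in $\mathcal E(\theta,r)$, and
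$$\mathbb E\Big[\sum_aQ_a(\tilde\mu^*-\tilde\mu_a)\,\Big|\,\mathcal F\Big]\le\rho\qquad\text{on }F^c.$$
Write $\Delta_a=(\mu_1-\tilde\mu^*)+(\tilde\mu^*-\tilde\mu_a)+(\tilde\mu_a-\mu_a)$. Applying Lemma 9(c) to the first and third terms gives
$$(1-\varepsilon)\Delta_a\le(\tilde\mu^*-\tilde\mu_a)+4\sqrt{\dot\mu_1}\,x+4x^2/\varepsilon.$$
Since $\sum_aQ_a=T$, (8) yields $(1-\varepsilon)\,\mathbb E[\mathbf 1_{F^c}\sum_aQ_a\Delta_a]\le\rho+C\Gamma$.

*On $F$.* Markov's inequality gives $\mathbb P(F)\lesssim\varepsilon^{-2}K/(Tr^2)=\varepsilon^{10}/\ln(eK)$. Only survivors receive requests. By Cauchy–Schwarz and Lemma 6(c),
$$\mathbb E\Big[\mathbf 1_F\sum_aQ_aD_a\Big]\le T\sqrt{\mathbb E\bar D^2\,\mathbb P(F)}\lesssim\varepsilon\sqrt{KT},\qquad \mathbb E\sum_aQ_aD_a^2\le T\,\mathbb E\bar D^2\lesssim K\Lambda.$$
Lemma 9(d) gives $\mathbb E[\mathbf 1_F\sum_aQ_a\Delta_a]\lesssim\Gamma$. ∎

### D.4 Stage 4

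**Lemma 8.** *We have $R_4\le(1+\varepsilon)\mathbb E[T'\Delta_J]+C\Gamma$. If $K$ is large and more than $K^{2/3}$ arms are optimal, Stage 4 is light.*

*Proof.* For small $K$, we have $R_4=\mathbb E[T'\Delta_J]$. Let $K$ be large. Let $b$ be a best arm of $B=\{J\}\cup S$, and put $D_a'=\phi_b-\phi_a$ for $a\in B$. Since $|B|\le3K^{2/3}$, Lemma 11, applied conditionally on $B$ and $T'$, gives
$$\mathbb E\sum_{a\in B}N_aD_a'\lesssim K+K^{3/8}\sqrt T\lesssim\varepsilon\sqrt{KT},\qquad \mathbb E\sum_{a\in B}N_aD_a'^2\lesssim K^{2/3}\ln T\le\varepsilon K\Lambda.$$
As $\Delta_b\le\Delta_J$, Lemma 9(a, c) gives two bounds for $a\in B$:
$$\Delta_a\le\Delta_J+D_a',\qquad \Delta_a\le(1+\varepsilon)\Delta_J+2\sqrt{\dot\mu_1}D_a'+2D_a'^2/\varepsilon.$$
Sum each bound over the pulls, take expectations, and keep the smaller result. This proves the first claim.

For the second claim, fix a suboptimal arm $a$. If $a\in B$ and $D_b\le D_a/2$, then $D_a'\ge D_a/2$. Lemma 11(a) then bounds the conditional expectation of $N_a$ by $C\ln T/D_a^2$.

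If $D_b>D_a/2$, then $S$ contains no optimal arm and $\bar D\ge D_J>D_a/2$. The first event is independent of $\bar D$ and has probability at most $(1-K^{-1/3})^{K^{2/3}}\le e^{-K^{1/3}}$. This case contributes at most
$$T\,e^{-K^{1/3}}\,\frac{4\,\mathbb E\bar D^2}{D_a^2}\lesssim\frac{\varepsilon^{-7}K\ln(eK)\,e^{-K^{1/3}}}{D_a^2}\lesssim\frac\Lambda{D_a^2}$$
to $\mathbb EN_a$. ∎

## E Auxiliary Lemmas

### E.1 The arcsine scale

**Lemma 9.**

(a) *For $p,q\in[0,1]$ and $D=|\phi(p)-\phi(q)|$,*
$$\mathsf{kl}(p,q)\ge D^2,\qquad|\sqrt{\dot p}-\sqrt{\dot q}|\le D,\qquad|p-q|\le D\wedge(2\sqrt{\dot p}\,D+D^2).$$

(b) *For suboptimal $a$, both $\Delta_a/D_a^2$ and $\sqrt{\dot\mu_1}/D_a$ are at most $4(\dot\mu_1+\Delta_a)/\Delta_a$.*

(c) *For any arm $a$, if $|\phi(q)-\phi_a|\le D$, then $|q-\mu_a|\le\varepsilon\Delta_a+2\sqrt{\dot\mu_1}D+2D^2/\varepsilon$.*

(d) *If random weights $W_a\ge0$ satisfy $\mathbb E\sum_aW_aD_a\lesssim\varepsilon\sqrt{KT}$ and $\mathbb E\sum_aW_aD_a^2\lesssim K\Lambda$, then $\mathbb E\sum_aW_a\Delta_a\lesssim\Gamma$.*

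*Proof.* (a) Jensen's inequality gives
$$\mathsf{kl}(p,q)\ge-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\ln\cos D\ge D^2.$$
The other bounds follow from Taylor's theorem applied to $p=\sin^2\phi$ and $\sqrt{\dot p}=\frac12\sin2\phi$.

(b) We have $\phi'(x)=1/(2\sqrt{\dot x})$, and $\dot x\le\dot\mu_1+\Delta_a$ on $[\mu_a,\mu_1]$. Hence $D_a\ge\Delta_a/(2\sqrt{\dot\mu_1+\Delta_a})$.

(c) Combine (a) with $\sqrt{\dot\mu_a}\le\sqrt{\dot\mu_1}+\sqrt{\Delta_a}$ and $2\sqrt{\Delta_a}D\le\varepsilon\Delta_a+D^2/\varepsilon$.

(d) Use $\Delta_a\le2\sqrt{\dot\mu_1}D_a+D_a^2$ and $D_a^2\le2D_a$. ∎

### E.2 Deviations of running averages

We use the maximal Chernoff inequality (see [8], or [1, Appendix E]). For running averages $\hat\mu_n$ of i.i.d. variables in $[0,1]$ with mean $\mu$,
$$\mathbb P\big(\exists n\ge N:\ \hat\mu_n<\mu,\ \mathsf{kl}(\hat\mu_n,\mu)\ge y\big)\le e^{-Ny},$$
and the same holds with $\hat\mu_n>\mu$. For $H\ge1$ and $z>0$, define
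$$\xi_a^H=\sup_{n\ge1}\big(|\hat\phi_{a,n}-\phi_a|-w_H(n)\big)_+,\qquad \kappa_a^H(z)=1+\sup\{n\ge1:\hat\phi_{a,n}+w_H(n)\ge\phi_a+z\},$$
where $\sup\emptyset=0$.

**Lemma 10.**

(a) *For either sign, $\mathbb P(\exists n\ge N:\pm(\hat\phi_{a,n}-\phi_a)\ge z)\le e^{-Nz^2}$. Consequently $\mathbb E(\hat\phi_{a,n}-\phi_a)^2\lesssim1/n$ and $\mathbb E\max_a(\hat\phi_{a,n}-\phi_a)^2\lesssim\ln(eK)/n$.*

(b) *$\mathbb P(\xi_a^H>y)\lesssim(Hy^2)^{-2}$. Consequently $\mathbb E(\xi_a^H)^j\lesssim H^{-j/2}$ for $j=1,2,3$.*

(c) *$\mathbb P(\kappa_a^H(z)>n)\le e^{-nz^2/4}$ for integers $n\ge16\ln(e+Hz^2)/z^2$. Consequently $(\mathbb E\kappa_a^H(z)^2)^{1/2}\lesssim\ln(e+Hz^2)/z^2$ for $z\le\pi/2$.*

(d) *$\mathbb P(\exists n:U_{1,n}<\mu_1)\le1/T$.*

*Proof.* All moment bounds follow by integrating the tail bounds, with a union bound for the maximum.

(a) Combine the maximal inequality with Lemma 9(a).

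(b) The width $w_H$ is decreasing, and $2^iw_H(2^{i+1})^2\ge2\ln(H/2^{i+1})$. Applying (a) on the blocks $2^i\le n<2^{i+1}$ gives
$$\mathbb P(\xi_a^H>y)\le2\sum_{i\ge0}\Big(\frac{2^{i+1}}H\Big)^2e^{-2^iy^2}=\frac8{(Hy^2)^2}\sum_{i\ge0}(2^iy^2)^2e^{-2^iy^2}\lesssim\frac1{(Hy^2)^2}.$$

(c) For such $n$, we have $w_H(n')\le z/2$ for all $n'\ge n$. Thus $\kappa_a^H(z)>n$ implies $\hat\phi_{a,n'}\ge\phi_a+z/2$ for some $n'\ge n$. Apply (a).

(d) If $\mu_1=1$, then $U_{1,n}=1$ almost surely. Otherwise, at $\ell=\mu_1$, each of the $k$ products is a nonnegative martingale with mean one. If $U_{1,n}<\mu_1$, one of them has reached $kT$. Apply Ville's inequality and a union bound. ∎

### E.3 The UCB routine

**Lemma 11.** *Let $T\ge2$, and run $\mathrm{UCB}(B)$ for a possibly random number of pulls that is at most $T$. Let $b$ be a best arm of $B$ and $D_a'=\phi_b-\phi_a$. Then:*

(a) *$\mathbb EN_a\lesssim\ln T/D_a'^2$ whenever $D_a'>0$.*

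(b) *$\mathbb E\sum_{a\in B}N_aD_a'\lesssim|B|+\mathbb E\sum_{a\in B}f(N_a-1)+|B|^{1/3}\sqrt T$.*

(c) *The function $f$ is nondecreasing, and any $m$ arms satisfy $\sum f(N_a)\le2\sqrt{mT\ln(e+m)}$.*

*Proof.* The index of $b$ is always at least $\phi_b-\xi_b^T$.

(a) If $\xi_b^T\le D_a'/2$, then $N_a\le\kappa_a^T(D_a'/2)$. The complementary event contributes at most $4T\,\mathbb E(\xi_b^T)^2/D_a'^2\lesssim1/D_a'^2$. Apply Lemma 10(c).

(b) If $N_a\ge2$, comparing indices at the last pull of $a$ gives $D_a'\le2w_T(N_a-1)+\xi_a^T+\xi_b^T$. Hence
$$\sum_{a\in B}N_aD_a'\le\frac\pi2|B|+2\sum_{a\in B}f(N_a-1)+2T\max_{a\in B}\xi_a^T.$$
By Lemma 10(b), $\mathbb E\max_{a\in B}\xi_a^T\le(\sum_{a\in B}\mathbb E(\xi_a^T)^3)^{1/3}\lesssim|B|^{1/3}/\sqrt T$.

(c) The function $n\mapsto n\ln(e+T/n)$ is increasing and concave on $[0,\infty)$, and hence so is $f$. By Jensen's inequality, the sum is at most $mf(T/m)$. ∎

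### E.4 The index base policy

**Lemma 12.** *Let $T\ge K$, $v>0$ and $\lambda=1+\sqrt{vT/(2K)}$. Consider the policy that pulls each arm once and then maximizes $\hat\mu_a+\lambda/N_a$. On every instance with $\dot\mu_1\le v$, its regret is at most $\sqrt{2vKT}+2K$.*

*Proof.* Let $\Sigma_{a,n}=\sum_{i\le n}X_{a,i}$ and $Y_0=\sup_n\big(\mu_1-(\Sigma_{1,n}+\lambda)/n\big)_+$. Every winning index is at least $\mu_1-Y_0$. Considering the last pull of arm $a$ gives
$$\Sigma_{a,N_a-1}+\lambda\ge(N_a-1)(\mu_1-Y_0),$$
which also holds if $N_a=1$. Summing over the arms, the total reward is at least $T(\mu_1-Y_0)-K(\lambda+1)$. The regret is therefore at most $T\,\mathbb EY_0+K(\lambda+1)$.

The variable $\mu_1-X_{1,i}$ is centered, is at most $1$, and has variance at most $\dot\mu_1\le v$. For $s>0$, Bennett's bound gives
$$\mathbb Ee^{s(\mu_1-X_{1,i})}\le e^{s\,y(s)},\qquad y(s)=v(e^s-1-s)/s.$$
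So $\exp\big(s\sum_{i\le n}(\mu_1-X_{1,i}-y(s))\big)$ is a supermartingale, and Ville's inequality gives $\mathbb P(Y_0>y(s))\le e^{-s\lambda}$. The function $y(s)=v\sum_{j\ge1}s^j/(j+1)!$ increases from $0$ to $\infty$. Hence
$$\mathbb EY_0\le\int_0^\infty e^{-s\lambda}y'(s)\,ds=v\sum_{j\ge1}\frac1{(j+1)\lambda^j}\le\frac v{2(\lambda-1)}.$$
Substituting $\lambda$ completes the proof. ∎

### E.5 A lower bound at a given best mean

**Lemma 13.** *Let $\alpha_K=(1-\frac1K)K^{-1/(K-1)}$, so that $\alpha_K\ge\frac14$ and $\alpha_K\to1$. For every $\mu\in(0,1)$ and every policy, some Bernoulli instance with best mean $\mu$ has*
$$\mathrm{Reg}(T)\ge0.9\,\alpha_K\sqrt{\dot\mu(K-1)T}-1.5K.$$

*Proof.* Put $u_0=5/4$, $\Delta=\sqrt{2u_0\dot\mu(K-1)/T}$ and $x=\Delta/\dot\mu$. If $x\ge1$, the claimed bound is negative, so assume $x<1$.

Under $\mathbb P_0$, let all arms be Bernoulli with mean $\mu-\Delta$. Under $\mathbb P_i$, raise the mean of arm $i$ to $\mu$. Let $d=\mathsf{kl}(\mu-\Delta,\mu)$ and $q_t=\frac1K\sum_i\mathbb P_i(I_t\ne i)$. The chain rule, data processing and joint convexity of $\mathsf{kl}$ give
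$$\mathsf{kl}(1-1/K,\,q_t)\le(t-1)d/K.$$
Since $\mathsf{kl}(p,q)\ge p\ln(p/q)+(1-p)\ln(1-p)$, it follows that $q_t\ge\alpha_Ke^{-(t-1)d/(K-1)}$. With $u=Td/(K-1)$, the average regret over the $K$ instances is
$$\Delta\sum_{t\le T}q_t\ge\alpha_KT\Delta\,\frac{1-e^{-u}}u.$$
Now
$$d=\int_{\mu-\Delta}^{\mu}\frac{p-(\mu-\Delta)}{\dot p}\,dp\le\frac{\Delta^2}{2(\dot\mu-\Delta)},$$
so $u\le u_0/(1-x)$. As $(1-e^{-u})/u$ is decreasing, the average regret is at least
$$\alpha_K\,c_0(1-x)\sqrt{\dot\mu(K-1)T},\qquad c_0=\sqrt{2/u_0}\,(1-e^{-u_0})\in(0.9,0.91).$$
Finally, $c_0x\sqrt{\dot\mu(K-1)T}=c_0\sqrt{2.5}\,(K-1)\le1.5K$. ∎
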